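# Call-Pattern Equivalence of Propositional Logic Programs: from Full Abstraction to Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The call patterns of a logic program are the sequences of atoms selected in its derivations. Komendantskaya, Power and Schmidt state that their coalgebraic semantics is fully abstract for the resulting observational equivalence, provided any atom may be selected. For propositional programs, that would make equivalence a syntactic check. We show that, under the standard resolution rule, which does not merge repeated atoms, equivalence of propositional programs is $\Pi^0_1$-complete, both for arbitrary and for leftmost selection. So the statement fails, and no computable normalisation of programs can repair it. The result strengthens Hirshfeld's undecidability theorem for communication-free Petri nets to nets in which each transition is labelled by its input place. We then determine exactly what the call patterns of ground goals, under arbitrary selection, reveal about a well-founded first-order program without existential variables. For well-founded propositional programs, equivalence under arbitrary selection is decidable in polynomial time, and full abstraction holds if every atom is refutable.

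## 1 Introduction

One way to observe a logic program is to record the atoms it calls. This is among the observations studied in the Theory of Observables [2, 4]. Komendantskaya, Power and Schmidt [12] use it to test their coalgebraic semantics. For them, a *call pattern* is the sequence of atoms selected in a derivation, and it is *correct* if the derivation is a refutation.

They note that their semantics is not fully abstract for the equivalence $\approx$ given by leftmost selection. They therefore allow any atom to be selected, obtaining an equivalence $\approx_n$, and state that $P_1\approx_n P_2$ holds exactly when the coalgebras of $P_1$ and $P_2$ are isomorphic [12, Section 3.4].

A call pattern, however, does not say which earlier call produced a given atom. Consider the program `Chain`:

$$
\begin{array}{lll}
A\gets \qquad & A\gets A\qquad & A\gets B\\
B\gets & B\gets A & B\gets B
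\end{array}
$$

Every word beginning with $A$ is a correct call pattern of $A$, and likewise for $B$. Adding the clause $A\gets A,B$ changes the coalgebra but cannot be observed.

In this paper, we ask how much of a program its call patterns determine. `Chain` might suggest that one need only delete redundant clauses before forming the coalgebra. Our main result, Theorem 9, rules out every such repair: **$\approx_n$ is undecidable for finite propositional programs, even when they differ in one clause.** Theorem 11 proves the same for $\approx$. Later coalgebraic semantics, whether lax [11] or saturated [1], agree with that of [12] on propositional programs, so the obstruction applies to them too.

The closest earlier results come from concurrency theory. Under arbitrary selection, a propositional program is a communication-free Petri net, also called a basic parallel process: atoms are places and clauses are transitions. Hirshfeld [8] proved trace and language equivalence undecidable for labelled nets of this kind. Kobayashi and Suto [10] showed that two labels suffice for trace equivalence. In those results, different places may perform the same action. At the other extreme, if labels name the transitions, both equivalences are decidable for all Petri nets, see [3].

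Call patterns lie between these cases, as the label names the place. In particular, one cannot hide information by making a second copy of a place, because the observer can tell the copies apart. Moreover, a clause that lets one program imitate another is available to both programs. The construction of Section 3.2 is designed to overcome these two restrictions.

We use two earlier ideas. The first is Jančar's [9]: one system rejoins another as soon as the latter departs from an intended computation. The second comes from Lisovik's undecidability proof for finite substitutions [13], as presented by Halava [5] and simplified, using weighted automata, by Halava and Harju [7]. Our proof for leftmost selection adapts that construction, as we explain in Section 3.3.

There is also a positive answer. A program is *well-founded* if its coinductive trees are finite, a condition introduced in [12] to control corecursion. In Section 4, we show that it also controls observation, and we use it to recover a form of full abstraction. Section 5 concludes.

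## 2 Derivations and the Call Patterns they Generate

### 2.1 Background Definitions

A *logic program* is a finite set of clauses $A\gets B_1,\ldots,B_n$. As in [12], the atoms in a body must be distinct. A clause with empty body is a *unit clause*. A program is *propositional* if its alphabet is a finite set $At$ of nullary predicates. All programs are propositional until Section 4.

A *goal* is a finite list of atoms. A derivation step selects one occurrence of an atom $A$ and replaces it by the body of a clause with head $A$. As in the resolution rules of [12, 14], repeated occurrences in the resulting goal are retained. This matters: if they were merged, there would be only finitely many goals.

A derivation is *non-deterministic* if any occurrence may be selected, and *leftmost* if the first is always selected. A *refutation* is a derivation ending in the empty goal. An atom is *refutable* if it has a refutation.

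**Definition 1.** The *call pattern* of a finite derivation is the word formed by the atoms selected in its steps. We write $C_P(G)$ for the set of call patterns of non-deterministic derivations from $G$ in $P$, and $K_P(G)$ for the set of those of refutations. We write $C^\ell_P(G)$ and $K^\ell_P(G)$ for the leftmost versions.

**Definition 2.** For programs over the same alphabet, $P_1\approx_n P_2$ if $C_{P_1}(G)=C_{P_2}(G)$ and $K_{P_1}(G)=K_{P_2}(G)$ for every goal $G$. The relation $P_1\approx P_2$ is defined in the same way from $C^\ell$ and $K^\ell$.

The definitions in [12] also compare refutability, computed answers and partial answers. For propositional programs, those conditions follow from ours, as all substitutions are trivial. Infinite call patterns add nothing either: by König's lemma, they are determined by their finite prefixes.

**Lemma 3.** *In Definition 2, it suffices to consider atomic goals.*

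**Proof.** The sets $C(G)$ and $K(G)$ consist of the interleavings of words from the corresponding sets for the atoms of $G$. For leftmost selection,

$$K^\ell(A,G)=K^\ell(A)K^\ell(G),\qquad C^\ell(A,G)=C^\ell(A)\cup K^\ell(A)C^\ell(G).\qquad\Box$$

For non-deterministic derivations, the order of a goal is immaterial. We then treat goals and bodies as multisets, written additively. Enlarging a goal can only enlarge its set $C(G)$.

### 2.2 Call Patterns and Coalgebraic Semantics

A program determines a coalgebra $p:At\to P_fP_f(At)$, sending an atom to the set of bodies of its clauses. Here $P_f$ is the finite powerset functor. The semantics $\bar p$ of [12] unfolds $p$ into and-or trees: an atom has one or-child for each body, and the children of that or-node are the atoms of the body. Thus $p$ and $\bar p$ determine each other.

**Example 4.** Let `Chain`$^+$ be `Chain` together with $A\gets A,B$. In both programs, $K(A)=A\{A,B\}^*$ and $K(B)=B\{A,B\}^*$, and the sets $C(A)$ and $C(B)$ contain in addition only the empty word. By Lemma 3, `Chain` $\approx_n$ `Chain`$^+$. But only `Chain`$^+$ has an or-node with two children, so the coalgebras are not isomorphic.

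This refutes the full abstraction statement for $\approx_n$. It does not concern the further equivalence $\approx_c$ of [12], which inspects coinductive trees directly.

## 3 Undecidability of Observational Equivalence

We first turn a counter machine into a weighted automaton. We then turn the automaton into a pair of programs, once for each kind of derivation.

### 3.1 Weighted Automata

A *weighted automaton* $\mathcal A$ over a finite alphabet $\Gamma$ has a finite set $Q$ of states, a non-empty set $I\subseteq Q$ of initial states, and transitions $(q,a,z,r)$ from $q$ to $r$, with letter $a$ and weight $z\in\{-1,0,1\}$. It *accepts* a word if that word labels a path of total weight $0$ from an initial state. A word is *stutter-free* if no two adjacent letters are equal.

Universality of integer weighted automata is known to be undecidable [6]. We need a particular form of that result, so we give a proof.

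**Lemma 5.** *From a two-counter machine $\mathcal M$, one can compute a weighted automaton $\mathcal A$ with $|\Gamma|\ge2$ and a function $\beta:\Gamma\to\{0,1\}$ such that:*

1. *$\beta(a)+z\in\{0,1\}$ for every transition $(q,a,z,r)$;*
2. *if $\mathcal M$ does not halt from zero counters, $\mathcal A$ accepts every word;*
3. *if it halts, there is a non-empty stutter-free word $w$ such that $\mathcal A$ accepts no word with prefix $w$.*

**Proof.** An instruction of $\mathcal M$ has a source state, a target state, and an operation $\mathrm{inc}_k$, $\mathrm{dec}_k$ or $\mathrm{zero}_k$, with $k\in\{1,2\}$. Each non-halting state is the source either of one increment, or of a pair $\mathrm{dec}_k,\mathrm{zero}_k$, chosen according to whether counter $k$ is positive. We may assume that the initial state is not halting. By alternating between two copies of the non-halting states, we may also assume that no instruction has its source as its target, and that there are at least two instructions.

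Let $\Gamma$ be the set of instructions. Call an instruction *final* if its target is halting. Put $\beta(a)=1$ exactly for decrements.

The states of $\mathcal A$ are the non-halting states of $\mathcal M$, a state $\top$, and states $t_k,t_k'$ for $k=1,2$. The initial states are $t_1$, $t_2$ and the initial state of $\mathcal M$. The transitions are as follows, with weight $0$ unless stated otherwise.

- The state $\top$ loops on every letter.
- A state $\sigma$ of $\mathcal M$ moves to $\top$ on any instruction whose source is not $\sigma$. On a non-final instruction with source $\sigma$, it moves to the target.
- Both $t_k$ and $t'_k$ loop on every non-final instruction, with weight equal to its effect on counter $k$. On a non-final $\mathrm{inc}_k$, either may instead move to $t'_k$ with weight $0$.
- The state $t_k$ moves to $\top$ on any $\mathrm{dec}_k$, and $t'_k$ moves to $\top$ on any $\mathrm{zero}_k$.

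Condition 1 is immediate. Let $x$ be an initial segment of the run of $\mathcal M$ containing no final instruction, and let $n_k$ be the value of counter $k$ after $x$. A path labelled $x$ that avoids $\top$ ends in the current state of $\mathcal M$ with weight $0$, in $t_k$ with weight $n_k$, or in $t'_k$ with weight $n_k-j$. Here $j$ can be any number from $1$ to the number of increments of counter $k$ in $x$. So weight $0$ is possible in $t_k$ exactly when $n_k=0$, and in $t'_k$ exactly when $n_k>0$.

Consequently, a path labelled $xa$ can first enter $\top$ at its last step, with total weight $0$, if and only if $a$ is not the next instruction of the run.

If $\mathcal M$ does not halt, every word is either an initial segment of the run or has a first departure from it. In both cases it is accepted.

If $\mathcal M$ halts, let $w$ be its run, which is stutter-free. A final instruction can be read only by a transition into $\top$. So every path whose label has prefix $w$ enters $\top$ while reading $w$. Its weight is then non-zero and never changes again. $\Box$

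Non-halting of two-counter machines from zero counters is $\Pi^0_1$-complete [15]. Fix $\mathcal M$, $\mathcal A$ and $\beta$ as in Lemma 5.

### 3.2 Non-deterministic Derivations

We define a program $P$ whose atoms are $\mathsf{start}$ and the following:

- the *letters* $a\in\Gamma$;
- the *checks* $\mathsf{ok}$ and $\langle q,a\rangle$, for $q\in Q$ and $a\in\Gamma$;
- the *counters* $c_0,c_1$;
- the *flags* $y_0,y_1$.

Put $E_a=\sum_{q\in Q}\langle q,a\rangle$ and $Y=y_0+y_1$, and write $\Gamma$ also for the sum of all letters.

The *plain* clauses of $P$, for every check $e$, letter $a$ and $j\in\{0,1\}$, are

$$e\gets \tag{1}$$

$$a\gets a+c_{\beta(a)}+E_a \tag{2}$$

$$c_j\gets \mathsf{ok}\qquad\qquad y_j\gets y_j+\mathsf{ok}. \tag{3}$$

The *special* clauses, for every transition $(q,a,z,r)$, letter $b\ne a$, and counter or flag $s$, are

$$a\gets b+\langle r,b\rangle+c_{\beta(a)+z}+\bigl(E_a-\langle q,a\rangle\bigr)+Y \tag{4}$$

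$$s\gets \Gamma+Y. \tag{5}$$

Finally, for $j\in\{0,1\}$, $a\in\Gamma$ and $q\in I$, the program contains

$$\mathsf{start}\gets\Gamma+y_j \tag{6}$$

$$\mathsf{start}\gets a+\langle q,a\rangle+\mathsf{ok}+Y. \tag{7}$$

Let $P^+$ be $P$ together with the clause $\mathsf{start}\gets\Gamma+Y$. Every body consists of distinct atoms. As $\mathsf{start}$ occurs in no body, the two programs agree on goals not containing it.

The idea is as follows. The goal $\Gamma+Y$ can call letters in any order. A body of (7) holds only one letter, so to keep up it must use (4) at each change of letter. The checks force these uses to form a path in $\mathcal A$, and the counters record its weight. Of course, $\Gamma+Y$ can use special clauses too. But as soon as it does, a body of (6) can copy that step and acquire the flag it lacks.

Say that a goal $N$ *covers* a goal $M$ if $N$ contains both flags and has at least as many copies as $M$ of every atom other than the flags.

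**Lemma 6.** *If $N$ covers $M$, then $C_P(M)\subseteq C_P(N)$.*

**Proof.** Any step from $M$ can be made from $N$ with the same clause. Covering is preserved, because every clause with head $y_j$ has $y_j$ in its body. $\Box$

**Lemma 7.** *If $\mathcal M$ does not halt, every call pattern of $\Gamma+Y$ is a call pattern of a body of (6) or (7).*

**Proof.** Take a derivation from $\Gamma+Y$. Call its first step that uses neither (1) nor (2) *critical*. We may assume there is one: otherwise append a step selecting $y_0$, and use the closure of call patterns under prefixes. Before the critical step, the goal contains each letter and each flag exactly once.

*Case 1: the critical step uses a special clause.* Choose a flag $y$ that is not selected in that step. The goal $\Gamma+Y-y$ is a body of (6). From it, copy the derivation up to and including the critical step. The resulting goal differs from the original one only by a copy of $y$. It contains both flags, because every special body does. Lemma 6 accounts for the remaining steps.

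*Case 2: the critical step uses (3), with head $s$.* Write the sequence of letters selected before it as $a_1^{n_1}\cdots a_k^{n_k}$, where $k\ge0$, each $n_i\geq 1$, and $a_1\cdots a_k$ is stutter-free. By Lemma 5, there is a path of transitions $(q_{i-1},a_i,z_i,q_i)$ with $q_0\in I$ and $z_1+\cdots+z_k=0$. Choose a letter $a_{k+1}$, different from $a_k$ if $k>0$.

Start a second derivation from $a_1+\langle q_0,a_1\rangle+\mathsf{ok}+Y$, a body of (7). Copy the steps preceding the critical one, with one kind of exception. At the last of the $n_i$ selections of $a_i$, use (4) for the $i$th transition, with $b=a_{i+1}$.

The body of (4) minus the body of (2) is

$$b-a+\langle r,b\rangle-\langle q,a\rangle+z(c_1-c_0)+Y.$$

So, when $i$ exceptions have been made, the current goals $M$ of the first derivation and $N$ of the second satisfy

$$N-M=-\Gamma+a_{i+1}+\langle q_i,a_{i+1}\rangle+\mathsf{ok}+(z_1+\cdots+z_i)(c_1-c_0)+iY.$$

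Thus $N$ contains $a_{i+1}$ and all the checks of $M$. By induction, every prescribed step is possible.

At the critical step, $i=k$ and the counter term vanishes. Hence $N$ contains $s$, and we resolve it by (5). This supplies the missing $\Gamma$, while the spare $\mathsf{ok}$ in $N$ matches the one produced by (3). The new second goal covers the new first goal, and Lemma 6 applies. $\Box$

**Lemma 8.** *If $\mathcal M$ halts, some call pattern of $\Gamma+Y$ is not a call pattern of any body of (6) or (7).*

**Proof.** Let $w=a_1\cdots a_n$ be given by Lemma 5, and choose $a_{n+1}\ne a_n$. Build a derivation from $\Gamma+Y$ in *rounds*, using plain clauses only. Each round selects one atom that is not a check, and then all the checks in the body of its plain clause. The rounds select, in order:

- the letters $a_1,\ldots,a_{n+1}$;
- the $n+1$ occurrences of counters that those letters produce;
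- the flags $y_0$ and $y_1$.

Let $u$ be the call pattern. We divide any other derivation with pattern $u$ into the same rounds.

Suppose such a derivation starts from $\Gamma+y_j$. We claim that each round begins with no checks in the goal and uses a plain clause. Indeed, if there are no checks at the beginning, the first body used must supply all the checks selected in that round. Every special body omits one of them: (4) omits $\langle q,a\rangle$, and (5) omits $\mathsf{ok}$. So the clause is plain, and no checks remain at the end of the round.

The only plain clause producing $y_{1-j}$ has $y_{1-j}$ as its head. So that flag never enters the goal, although $u$ selects it. This is a contradiction.

Suppose instead that the derivation starts from $a+\langle q_0,a\rangle+\mathsf{ok}+Y$, with $q_0\in I$. During the first $n+1$ rounds, the goal contains exactly one letter. So $a=a_1$. For $i\le n$, since $a_{i+1}\neq a_i$, round $i$ must use (4) with $b=a_{i+1}$.

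We claim that each round $i\le n+1$ begins with exactly one check other than $\mathsf{ok}$, of the form $\langle q_{i-1},a_i\rangle$. This holds for $i=1$. Suppose round $i$ uses (4) for a transition $(q,a_i,z_i,q_i)$. It selects $\langle q,a_i\rangle$, which that body omits, so $q=q_{i-1}$. At its end, the only check other than $\mathsf{ok}$ is $\langle q_i,b\rangle$. This proves the claim.

The transitions used therefore form a path from $q_0$. Its label is $w$ if round $n+1$ is plain, and $wa_{n+1}$ otherwise. Let $Z$ be its weight.

After these rounds, the number of copies of $c_1$ in the goal exceeds the number selected in $u$ by $Z$. For $c_0$, the excess is $-Z$. The remaining steps select only counters, flags and $\mathsf{ok}$, whose clauses produce no counters. So both excesses are non-negative, and $Z=0$. Thus $\mathcal A$ accepts a word with prefix $w$, contradicting Lemma 5. $\Box$

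**Theorem 9 (Undecidability for non-deterministic derivations).**

1. *The relation $\approx_n$ on propositional programs is $\Pi^0_1$-complete, even for pairs that differ in one clause.*
2. *The relation $\approx_n$, equality of call patterns for all goals, and equality of correct call patterns for all goals are each $\Pi^0_1$-complete for propositional programs in which every atom heads a unit clause.*

**Proof.** Membership of a given word in $C_P(G)$ or $K_P(G)$ is decidable, by inspecting the finitely many derivations of that length. So all these relations are in $\Pi^0_1$.

For 1, the atom $\mathsf{start}$ has no refutation in $P$ or $P^+$, since a flag can never be eliminated. By Lemma 3, $P\approx_nP^+$ if and only if $C_P(\mathsf{start})=C_{P^+}(\mathsf{start})$. By Lemmas 7 and 8, that holds if and only if $\mathcal M$ does not halt.

For 2, given a program $S$, let $S{\downarrow}$ contain $A\gets B'$ whenever $S$ contains $A\gets B$ and $B'\subseteq B$. Smaller bodies create no new call patterns, so $C_{S\downarrow}(A)=C_S(A)$. Any non-empty derivation from $A$ in $S$ becomes a refutation in $S{\downarrow}$ if we omit the occurrences of body atoms that are never selected. Hence

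$$K_{S\downarrow}(A)=C_S(A)\setminus\{\varepsilon\}.$$

So each of the three relations holds between $P{\downarrow}$ and $P^+{\downarrow}$ exactly when $\mathcal M$ does not halt. Every atom heads a unit clause in both programs. $\Box$

A Petri net is *communication-free* if each transition consumes exactly one token. Its *traces* are the label sequences of its finite runs, and its *language* consists of those of runs ending in the empty marking. Reading $P{\downarrow}$ and $P^+{\downarrow}$ as nets, with one initial token on $\mathsf{start}$, gives the following strengthening of [8].

**Corollary 10.** *Trace equivalence and language equivalence are undecidable for communication-free Petri nets in which each transition is labelled by its input place. This holds even if the two nets have the same places and initial marking, and all arcs have weight one.*

### 3.3 Leftmost Derivations

Under leftmost selection, a goal is a stack. Following Lisovik [13, 5], we let one derivation push a periodic word while another pushes the same word in different pieces. The position of a cut within a block records a state, and the difference in heights records a weight.

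The words in Lisovik's construction repeat letters, so they cannot serve as clause bodies. We use a longer period, and we reconcile the two stacks while they are being popped, by means of (11) below.

Number the states so that $Q=\{1,\ldots,m-1\}$. The atoms are $\mathsf{start}$, $\mathsf{go}$, $\mathsf{end}$, the letters, and atoms $d_i$ with indices taken modulo $4m$. For integers $j\ge i$, write

$$[j,i]=d_j,d_{j-1},\ldots,d_{i+1}.$$

The program $R$ has the following clauses, for all letters $a$ and indices $i$:

$$\mathsf{go}\gets a\qquad\mathsf{go}\gets\qquad d_i\gets\qquad\mathsf{end}\gets \tag{8}$$

For every multiple $i$ of $m$, every letter $a$, and every transition $(q,a,z,r)$, it has

$$a\gets\mathsf{go},[i+2m,\;i] \tag{9}$$

$$a\gets\mathsf{go},[i+(2+z)m+r,\;i+q]. \tag{10}$$

For every multiple $j$ of $m$, every $q\in Q$, and every $x$ that is either $\mathsf{go}$ or an atom $d_i$ other than $d_{j+1}$, it has

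$$x\gets[j,\;j-m+q]. \tag{11}$$

Finally, for $q\in I$, it has

$$\mathsf{start}\gets\mathsf{go},[q,0],\mathsf{end}. \tag{12}$$

Let $R^+$ be $R$ together with $\mathsf{start}\gets G_0$, where $G_0=\mathsf{go},[m,0],\mathsf{end}$.

There are finitely many clauses. Each bracketed list in them is non-empty and shorter than $4m$, so bodies consist of distinct atoms. We shall use the following fact:

$(*)$ The last atom of (9) has index congruent to $1$ modulo $m$. The last atoms of (10) and (11) have index congruent to $q+1$, hence not to $1$.

**Theorem 11 (Undecidability for leftmost derivations).** *The relation $\approx$ on propositional programs is $\Pi^0_1$-complete, even for pairs that differ in one clause and in which every atom is refutable.*

**Proof.** Membership in $\Pi^0_1$ is as before. Every atom of $R$ and $R^+$ is refutable, so the call patterns are the prefixes of the correct ones. By Lemma 3, $R\approx R^+$ exactly when every correct call pattern of $G_0$ is one of a body of (12). We show that this holds if and only if $\mathcal M$ does not halt. Put $h_k=(2k+1)m$.

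*Suppose $\mathcal M$ does not halt.* Take a refutation of $G_0$. Let $n\ge0$ be maximal such that it begins with $n$ pairs of steps of the form

$$\mathsf{go}\gets a_k,\qquad a_k\gets\mathsf{go},[h_k,h_{k-1}]\qquad(k=1,\ldots,n).$$

Put $h=h_n$. The goal is now $\mathsf{go},[h,0],\mathsf{end}$. Next comes a refutation $D$ of $\mathsf{go}$, whose last step resolves some atom $x$ by a unit clause.

We claim that $x$ is either $\mathsf{go}$ or some $d_i\ne d_{h+1}$. It is the leaf of the rightmost branch of the proof tree of $D$. If it is not the root, it is the last atom of a body of (9), (10) or (11). In the latter two cases, $(*)$ proves the claim.

In the first case, its parent is a letter and its grandparent is $\mathsf{go}$. As $\mathsf{go}$ is not last in any body, that grandparent is the root. By maximality of $n$, the clause used for the letter is not $a\gets\mathsf{go},[h+2m,h]$. So again $x\ne d_{h+1}$.

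Choose a path of transitions $(q_{k-1},a_k,z_k,q_k)$ of weight $0$, with $q_0\in I$, and put

$$g_k=(2k+z_1+\cdots+z_k)m+q_k. \tag{13}$$

From $\mathsf{go},[q_0,0],\mathsf{end}$, reproduce the first $2n$ calls, using the clauses $a_k\gets\mathsf{go},[g_k,g_{k-1}]$ of type (10). This yields $\mathsf{go},[g_n,0],\mathsf{end}$, where $g_n=h-m+q_n$.

Now copy $D$, but in its last step use $x\gets[h,g_n]$. By the claim, this is a clause of type (11). Both derivations have now reached $[h,0],\mathsf{end}$ with the same call pattern, and we copy the rest.

*Suppose $\mathcal M$ halts.* Take a word $a_1\cdots a_n$ that is not accepted, and put $h=h_n$. By (8) and (9), the word

$$u=\mathsf{go}\;a_1\cdots\mathsf{go}\;a_n\;\mathsf{go}\;d_h\,d_{h-1}\cdots d_1\;\mathsf{end}$$

is a correct call pattern of $G_0$. Suppose it is also one of $\mathsf{go},[q_0,0],\mathsf{end}$, with $q_0\in I$. After $2n$ steps, the goal has the form

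$$\mathsf{go},X_n,\ldots,X_1,[q_0,0],\mathsf{end},$$

where $X_k$ is the bracketed list in a clause (9) or (10) for $a_k$. The next step replaces $\mathsf{go}$ by fewer than $m$ of the atoms $d_i$.

All later steps use unit clauses. Indeed, in $u$ each $d_i$ is followed by $d_{i-1}$ or $\mathsf{end}$, whereas a clause (11) for $d_i$ begins with some $d_j\ne d_{i-1}$. Therefore

$$X_n,\ldots,X_1,[q_0,0]=[g,0]\qquad\text{with}\quad h-m<g\le h.$$

Let $g_k$ be the length of $X_k,\ldots,X_1,[q_0,0]$. Suppose inductively that $g_{k-1}\equiv q_{k-1}\pmod m$ for a state $q_{k-1}$. The last atom of $X_k$ is $d_{g_{k-1}+1}$. By $(*)$, $X_k$ comes from (10), for a transition $(q_{k-1},a_k,z_k,q_k)$. Its length is $(2+z_k)m+q_k-q_{k-1}$, so the induction continues and (13) holds.

We obtain a path labelled $a_1\cdots a_n$, of some weight $Z$, with

$$2nm<(2n+Z)m+q_n\le(2n+1)m.$$

As $0<q_n<m$, this forces $Z=0$, a contradiction. $\Box$

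**Corollary 12.** *Let $\sim$ be either $\approx_n$ or $\approx$ on propositional programs.*

1. *No semantics for which equality of denotations is semi-decidable identifies exactly the pairs related by $\sim$.*
2. *There is no computable transformation $F$ of propositional programs such that $P_1\sim P_2$ exactly when $F(P_1)$ and $F(P_2)$ have isomorphic coalgebras.*
3. *There is no computable bound, in the size of two inequivalent programs, on the length of a shortest call pattern or correct call pattern of an atom that distinguishes them.*

**Proof.** Each would make $\sim$ semi-decidable, which is impossible for a $\Pi^0_1$-complete relation. $\Box$

## 4 Full Abstraction and Well-founded Programs

We now return to non-deterministic derivations and allow first-order programs. We assume there are *no existential variables*, meaning that each variable in a body also occurs in the head. Derivations from ground goals then remain ground, and Definition 1 applies to them unchanged.

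For a ground atom $A$, let $p(A)$ be the finite set of multisets $B\theta$, where $H\gets B$ is a clause and $H\theta=A$. We use multisets because substitution may identify two body atoms.

The *coinductive tree* of $A$ has an or-node below its root for each such clause. Below that node are the coinductive trees of the atoms of $B\theta$. Trees of non-ground atoms are defined by the same matching rule. A program is *well-founded* if all its coinductive trees are finite [12]. Recursive programs such as `Stream` and `ListNat` of [12] are well-founded.

Call a ground atom *live* if $p(A)\neq\emptyset$. Only live atoms occur in call patterns, and only refutable atoms occur in correct ones. This suggests two reductions of $p$.

**Definition 13.** For a ground atom $A$:

- $p^{\mathrm{suc}}(A)$ consists of those members of $p(A)$ whose atoms are all refutable;
- $p^{\max}(A)$ is obtained by deleting the atoms that are not live from each member of $p(A)$, and retaining the maximal multisets that result.

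**Theorem 14 (Full abstraction for ground goals).** *Let $P_1$ and $P_2$ be programs over the same alphabet without existential variables, and let $P_1$ be well-founded.*

1. *$K_{P_1}(G)=K_{P_2}(G)$ for all ground goals $G$ if and only if $p_1^{\mathrm{suc}}=p_2^{\mathrm{suc}}$.*
2. *$C_{P_1}(G)=C_{P_2}(G)$ for all ground goals $G$ if and only if $p_1^{\max}=p_2^{\max}$.*

**Proof.** A refutation uses only bodies from $p^{\mathrm{suc}}$, so $p^{\mathrm{suc}}$ determines $K$. Deleting atoms that are not live changes no call pattern. Nor does discarding a body contained in another with the same head. So $p^{\max}$ determines $C$. It remains to prove the two converses.

For 2, the programs have the same live atoms. Let $\rho(A)$ be the greatest length of a word in the common set $C(A)$. It is finite, because a derivation from $A$ in $P_1$ selects each atom-labelled node of the coinductive tree of $A$ at most once. If $B$ occurs in a body for $A$ in either program, then $\rho(B)<\rho(A)$.

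Take $B_1+\cdots+B_n\in p_1^{\max}(A)$, ordered so that

$$\rho(B_1)\le\cdots\le\rho(B_n).$$

The word $AB_1\cdots B_n$ is a call pattern of $A$ in $P_1$, hence in $P_2$. In the latter derivation, the selected occurrence of $B_j$ cannot have been produced by an earlier $B_i$, as that would give $\rho(B_j)<\rho(B_i)$. So all $n$ occurrences come from the body used for $A$.

Thus each member of $p_1^{\max}(A)$ is contained in a member of $p_2^{\max}(A)$. The same argument, with the same $\rho$, applies with the programs exchanged. Both sets are antichains, so they are equal.

For 1, the programs have the same refutable atoms. For such an atom, now let $\rho(A)$ and $\nu(A)$ be the greatest and least lengths of words in the common set $K(A)$. Again $\rho$ is finite, and $\rho(B)<\rho(A)$ whenever $B$ occurs in a member of $p_1^{\mathrm{suc}}(A)$ or $p_2^{\mathrm{suc}}(A)$.

Take $B_1+\cdots+B_n\in p_1^{\mathrm{suc}}(A)$, in non-decreasing order of $\rho$. Resolve $A$ with this body. Perform the first step of a shortest refutation of each $B_i$, in that order, and then complete those refutations. The resulting correct call pattern begins with $AB_1\cdots B_n$ and has length $1+\sum_i\nu(B_i)$.

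Consider a refutation in $P_2$ with this pattern, and let $B'\in p_2^{\mathrm{suc}}(A)$ be the first body it uses. As before, $B'$ contains $B_1+\cdots+B_n$. Refuting those occurrences already takes at least $\sum_i\nu(B_i)$ steps, so $B'$ contains nothing else. Hence $p_1^{\mathrm{suc}}(A)\subseteq p_2^{\mathrm{suc}}(A)$, and the reverse inclusion follows in the same way. $\Box$

For propositional programs, well-foundedness means that the graph joining each head to its body atoms is acyclic. We obtain a corrected form of the statement in [12] for this case.

**Corollary 15.** *Let $P_1$ and $P_2$ be propositional programs over the same alphabet, with $P_1$ well-founded.*

1. *Whether $P_1\approx_nP_2$ is decidable in polynomial time.*
2. *If every atom is refutable in $P_1$, then $P_1\approx_nP_2$ if and only if $\bar p_1=\bar p_2$.*

**Proof.** The refutable atoms form the least model, which is computable in polynomial time. So both reductions of Definition 13 can be computed and compared in polynomial time, and Theorem 14 gives 1.

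For 2, if $P_1\approx_nP_2$, every atom is also refutable in $P_2$. Hence $p_1=p_1^{\mathrm{suc}}=p_2^{\mathrm{suc}}=p_2$. The converse is immediate. $\Box$

## 5 Conclusions and Future Work

Call patterns identify every atom that is called, yet equivalence with respect to them is undecidable for propositional programs, under both arbitrary and leftmost selection. Well-foundedness restores the missing information under arbitrary selection. It lets an observer call the atoms of a body in an order in which none can be mistaken for a descendant of an earlier one.

Two questions remain. Our reductions use bodies of unbounded length, and we do not know whether equivalence is decidable when bodies have at most two atoms. Also, Theorem 14 concerns ground goals, so for first-order programs it gives only necessary conditions for $\approx_n$. A characterisation for arbitrary goals would have to account for the substitutions made while a body is being observed.
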